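# Simultaneous minimax prediction and the order of inferential importance for Wishart distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective priors for a variance-covariance matrix are usually built from an order of importance of the variables. We determine when such an order is necessary. Given a family of marginals that includes the joint distribution, we ask for one predictive distribution that is minimax for every member under the Kullback–Leibler divergence. For all sample sizes, a Bayesian predictive distribution with this property exists if and only if the family is nested. Non-Bayesian prediction can do strictly more. When the sample size exceeds the dimension by an absolute constant, a simultaneously minimax predictive distribution exists if and only if the family comes from an order in which ties occur only in pairs. The predictive distribution for such a family is explicit. In every negative case, the worst excess risk is bounded away from zero.

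**Keywords:** Conditional reducibility; Minimaxity; Objective Bayes; Right invariant prior; Wishart distribution

**MSC 2020:** Primary 62C20; Secondary 62C10, 62H12

## 1. Introduction

A prior that suits one part of a variance-covariance matrix may be unsuitable for another. The marginalization paradoxes give classical examples (see [9]). Reference analysis responds by ranking the parameters (see [1]), and the enriched conjugate priors of [8] carry out this program for Wishart distributions. Oda and Komaki [17] compared these priors by their Kullback–Leibler predictive risks. They showed that the right invariant prior dominates the reference prior, and that it is minimax when the variables are completely ordered.

These constructions take the order as given. In practice, several groups of variables are often of equal interest, and one wants a single analysis that serves them all. Berger, Bernardo and Sun [2] call this the problem of an overall objective prior. For the bivariate normal model, each of the two right invariant priors favors one variable, and a compromise is recommended in [2, 3]. The posterior distribution of Geisser and Cornfield [11] gives the standard answer for every single variable, but its joint predictive distribution is not minimax. The known minimax results concern the joint loss alone (see [5, 12, 15, 17], and [18] for asymptotic results). They do not tell us whether a better prior, or a non-Bayesian method, could remove the conflict.

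We answer this question for the real Wishart model of any rank. First, a prior can be minimax for the joint distribution and for a family of marginals only if the family is nested (see Theorem 1). This covers all proper and improper priors and all sample sizes. Thus an order of importance is forced by minimaxity itself. Second, a predictive distribution that is not Bayesian can accommodate ties between two variables, and nothing more (see Theorem 2). The second result assumes that the sample size exceeds the rank by an absolute constant, which we do not compute. In particular, for two variables, an explicit predictive distribution is minimax for each variable and for the pair, while no sequence of priors approaches this performance.

We use the fixed-point form of the Hunt–Stein argument (see [6, 10]). For Bayesian predictive densities we average geometrically, which preserves their form as a ratio. The last part of the proof of Theorem 1 is related to the recurrence principle of [7] and to the Markov operator of [14]. Appendix C combines Blyth's method [4] with Gaussian priors on the triangular group, as in [16], and with a translation bound of the kind used for Gamma models in [14].

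Section 2 formulates the problem, and Section 3 develops the reductions by invariance. Section 4 excludes most pairs of non-nested marginals. Priors are treated in Section 5, and general predictive distributions in Section 6. Technical estimates are proved in the appendices.

## 2. Bayesian prediction for marginals of Wishart distributions

Let $M\ge r$ and $N\ge1$ be integers. We observe an $r\times r$ Wishart matrix $X$ with $M$ degrees of freedom and expectation $M\Sigma$. We predict an independent $N\times r$ matrix $Y$ with independent $N_r(0,\Sigma)$ rows. For $N\ge r$, this is equivalent by sufficiency to predicting the Wishart matrix $Y^\top Y$, as in [17].

Put $V=\mathbb R^r$ and $V_k=\operatorname{span}(e_1,\dots,e_k)$. For a subspace $A$ with basis matrix $E$, write $y_A=yE$ and $x_A=E^\top xE$. Groups of variables correspond to coordinate subspaces. A predictive distribution $\delta(dy\mid x)$ has a marginal $\delta_A$ for $y_A$, whose risk is
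$$
R_A(\Sigma,\delta)=\mathrm E\,\mathrm{KL}\big(p(y_A\mid\Sigma)\,dy_A\,\big\|\,\delta_A(\cdot\mid X)\big).
$$

Let $\mathcal T$ be the group of upper-triangular matrices with positive diagonal. Write
$$
\Sigma=\theta^\top\theta,\qquad X=T^\top T,\qquad X+Y^\top Y=T'^\top T',\qquad \theta,T,T'\in\mathcal T .
$$
By the Bartlett decomposition, $T=Q\theta$, where $Q_{ii}^2\sim\chi^2_{M-i+1}$ and $Q_{ij}\sim N(0,1)$, $i<j$, are independent. The pivot $Z=YT^{-1}$ has a law $\Lambda$ that is free of $\Sigma$. By Basu's theorem, $Z$ is independent of $T'$. We have $T'=U(Z)T$, where $U(z)\in\mathcal T$ is defined by $U(z)^\top U(z)=I+z^\top z$.

The right invariant prior $\pi_R$ is uniform in the coefficients and the log residual variance of the regression of each variable on its predecessors. It is the prior of [17] for the finest partition. Given $T$, the posterior law of $\theta$ is that of $Q^{-1}T$ for a new Bartlett matrix $Q$. The predictive distribution $\delta_R$ is the law of $ZT$ with $Z\sim\Lambda$, and
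$$
\delta_R(y\mid x)=\text{const}\times\prod_{i=1}^r T_{ii}^{\,M+r+1-2i}\,(T'_{ii})^{-(M+N+r+1-2i)} .\tag{1}
$$

For a subspace $A$ with an ordered basis, the same construction applied to $(X_A,Y_A)$ gives $\delta_R^A$. Triangularity implies
$$
(\delta_R)_{V_k}=\delta_R^{V_k}.\tag{2}
$$
The risk of $\delta_R^A$ is a constant $R^*_{\dim A}$, and this is the minimax risk for predicting $Y_A$ from $X_A$ (see [15, 17]). Observing all of $X$ does not lower the minimax risk. Indeed, when $\Sigma=\Sigma_A\oplus I$, the matrix $X$ is a randomization of $X_A$. We therefore define the excess risk
$$
D_A(\Sigma,\delta)=R_A(\Sigma,\delta)-R^*_{\dim A}.
$$

Throughout, $\mathcal A$ is a finite family of nonzero subspaces with $V\in\mathcal A$. We call $\delta$ *simultaneously minimax* for $\mathcal A$ if $D_A(\Sigma,\delta)\le0$ for all $A\in\mathcal A$ and all $\Sigma$. Set
$$
\Delta(\mathcal A)=\inf_\delta\ \max_{A\in\mathcal A}\ \sup_\Sigma D_A(\Sigma,\delta)\ \ge 0 .
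$$
Let $\Delta_{\rm Bayes}(\mathcal A)$ be the same infimum over Bayesian predictive distributions. A prior here is any Borel measure whose posterior is proper for almost every $x$. It may depend on $M$, $N$ and $\mathcal A$.

## 3. Conditional reducibility and invariance under triangular matrices

We need the conditional reducibility of [8, 17] in terms of pivots. Let $Z_i$ be the columns of $Z$, and put $P_k=I+\sum_{j\le k}Z_jZ_j^\top$. The matrix $ZQ$ is standard normal and independent of $Q$. Solving for the columns of $Z$ in turn gives
$$
Z_i=P_{i-1}^{1/2}W_i,\qquad W_i\sim N_N(0,I)/\chi_{M-i+1}\ \text{ independent}.\tag{3}
$$

For $0\le k<w\le r$, let $\tilde T$ be the diagonal block of $T$ with indices $k+1,\dots,w$, and define
$$
\tilde X=\tilde T^\top\tilde T,\qquad \tilde Y=P_k^{-1/2}(Z_{k+1},\dots,Z_w)\,\tilde T.\tag{4}
$$
These are the residual sum of squares and the standardized prediction errors after regression on the first $k$ variables. The same calculation shows that $(\tilde X,\tilde Y)$ follows the model of rank $w-k$ with sample sizes $(M-k,N)$ and parameter $\tilde\Sigma=\tilde\theta^\top\tilde\theta$. It is independent of $W_{\rm out}=(W_i:i\le k\text{ or }i>w)$. Under $\delta_R(\cdot\mid x)$, the variable $W_{\rm out}$ has the same law as in the model, and it is independent of $\tilde Y\sim\tilde\delta_R(\cdot\mid\tilde x)$. Tildes always refer to this smaller model.

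Limits of predictive distributions can lose mass, so we enlarge the class. A *kernel for $A$* is a measurable family $\kappa(dy_A\mid x)$ of measures of mass at most one, defined up to null sets of $x$. Its risk is the expected log ratio of $p(Y_A\mid\Sigma)$ to the density of its absolutely continuous part. It is called minimax if its excess risk is everywhere nonpositive.

The kernels form a compact, convex, metrizable set in the weak* topology of the dual of $L^1(dx;C_0)$. If the missing mass is placed at infinity, the risk becomes a Kullback–Leibler divergence between two joint probability laws of $(x,y_A)$. Hence it is convex in $\kappa$, and jointly lower semicontinuous in $\kappa$ and the basis matrix of $A$.

A *relaxed solution* for $\mathcal A$ is a tuple $(\kappa^A)_{A\in\mathcal A}$ of minimax kernels such that $(\kappa^V)_A\le\kappa^A$ for every $A\in\mathcal A$.

**Lemma 1.** *The relaxed solutions form a compact convex set, which is nonempty if $\Delta(\mathcal A)=0$. If it is nonempty, $g_j\in GL_r(\mathbb R)$, and $g_jA\to A'$ for every $A\in\mathcal A$, then the family of limits $A'$ also has a relaxed solution.*

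**Proof:** A change of basis preserves relaxed solutions. By compactness and lower semicontinuity, it remains to show that the inequality between kernels survives limits. Let $\kappa_j\to\kappa$, $\lambda_j\to\lambda$ and $E_j\to E$. Suppose that the image of $\kappa_j$ under $y\mapsto yE_j$ is at most $\lambda_j$. For compactly supported continuous functions $f\ge0$ and $0\le\chi\le1$,
$$
\int\chi(y)f(yE_j)\,\kappa_j(dy\mid x)\le\int f\,d\lambda_j(\cdot\mid x).
$$
Integrate against a nonnegative integrable function of $x$, let $j\to\infty$, and then let $\chi\uparrow1$. ∎

We shall repeatedly use the following theorem (see [10]): *a solvable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point.* Every subgroup of $\mathcal T$ is solvable. The action on kernels is induced by $(x,y)\mapsto(g^\top xg,yg)$. It sends $T$ to $Tg$ and fixes $Z$. For the closed subgroups used below, Fubini's theorem shows that the law of the pivot under a fixed kernel is almost everywhere a function of the orbit of $T$.

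For a coordinate subspace $A$, let $\mathcal T_A\subset\mathcal T$ be the triangular group of $A$, acting trivially on the other basis vectors. Let $G_{k,w}\subset\mathcal T$ consist of the matrices whose diagonal block with indices $k+1,\dots,w$ is the identity.

**Lemma 2.**

(i) *A minimax kernel for $A$ that is fixed by $\mathcal T_A$ equals $\delta_R^A$.*

(ii) *Let $A=V$ or $V_k\subsetneq A\subset V_w$, and put $\tilde A=(A\cap V_w)/V_k$. If a kernel $\kappa$ for $A$ is fixed by $G_{k,w}$, then its image $\tilde\kappa$ for $\tilde y_{\tilde A}$ depends only on $\tilde x$, and $\tilde D_{\tilde A}(\tilde\Sigma,\tilde\kappa)\le D_A(\Sigma,\kappa)$.*

**Proof:** (i) We may assume $A=V_p$. The law of $Z_A$ under the kernel depends only on the last $r-p$ columns of $T$. At $\Sigma=I$, these columns are independent of the true $Z_A$. Thus $D_A(I,\kappa)$ is the expected divergence from the true law of $Z_A$ to the predicted law. It is nonpositive only if the two agree almost everywhere.

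(ii) After changing the basis of the middle block, we may assume $A=V_p$. Keep only the components of $W_{\rm out}$ with index at most $p$, and let $\lambda$ be their density. The orbit of $T$ is determined by $\tilde T$, so the law of $(W_{\rm out},\tilde Y_{\tilde A})$ under $\kappa$ depends only on $\tilde x$. Therefore
$$
D_A(\Sigma,\kappa)=\mathrm E\log\frac{\lambda(W_{\rm out})\,\tilde\delta_R^{\tilde A}(\tilde Y_{\tilde A}\mid\tilde X)}{\kappa(W_{\rm out},\tilde Y_{\tilde A}\mid\tilde X)} .
$$
Since $W_{\rm out}$ is independent of $(\tilde X,\tilde Y)$, Jensen's inequality in $W_{\rm out}$ gives the claim. ∎

## 4. Pairs of non-nested marginals

Two subspaces are *incomparable* if neither contains the other. They are *adjacent* if their intersection has codimension one in each. In this section, we exclude incomparable pairs that are not adjacent. The simplest example is the pair of groups $\{1\}$ and $\{2,3\}$.

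**Proposition 1.** *Let $M\ge r$ and $N\ge1$. If $A$ and $B$ are incomparable and not adjacent, then $\{A,B,V\}$ has no relaxed solution.*

**Proof:** After exchanging $A$ and $B$ if necessary, choose a basis with
$$
A\cap B=V_k,\qquad B=V_p,\quad p\ge k+2,\qquad A=V_k+\operatorname{span}(e_{p+1},\dots,e_q),\quad q>p .
$$
Suppose that a relaxed solution exists, and take one fixed by the stabilizer of $A$ in $\mathcal T$. This group contains $\mathcal T_A$ and $\mathcal T_B$. By Lemma 2(i), $\kappa^A=\delta_R^A$ and $\kappa^B=\delta_R^B$. By (2), the kernel $\kappa=\kappa^V$ has the following properties with $u=e_{p+1}$:

- (a) $\kappa$ is minimax.
- (b) Its marginal for $V_{k+2}$ is at most $\delta_R^{V_{k+2}}$.
- (c) Its marginal for $V_k+\mathbb Ru$ is at most the right invariant predictive distribution for the ordered basis $(e_1,\dots,e_k,u)$.

A change of basis fixing $V_{k+2}$ pointwise gives a kernel with these properties for $u=e_{k+2}+\varepsilon e_{p+1}$. Letting $\varepsilon\to0$ as in Lemma 1, we obtain one for $u=e_{k+2}$.

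For this $u$, the kernels satisfying (a)–(c) form a compact convex set preserved by $G_{0,k+2}$. Take a fixed point. By Lemma 2(ii), its marginal for $V_{k+2}$ is minimax, so equality holds in (b). Both measures in (c) then have mass one, and equality holds there too.

By continuity, the resulting identity between right invariant predictive distributions holds at $x=I$. It implies that $Z_{k+2}$ and $Z_{k+1}$ have the same law under $\Lambda$. However, (3) gives $\mathrm E\log|Z_{k+2}|>\mathrm E\log|Z_{k+1}|$, because $P_{k+1}\succeq P_k$ and the degrees of freedom decrease. ∎

## 5. Simultaneous minimaxity of prior distributions

In this section, we show that a prior cannot serve even an adjacent pair. Every Bayesian predictive density has the form
$$
\kappa(y\mid x)=\exp\{\Phi(x+y^\top y)-\Phi_0(x)\},\tag{5}
$$
where $\Phi$ and $\Phi_0$ are finite convex functions on the positive definite cone and $\Phi$ is nonincreasing in the Loewner order. Indeed,
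$$
\Phi_0(x)=\log\int|\Sigma|^{-M/2}e^{-\operatorname{tr}(\Sigma^{-1}x)/2}\,\pi(d\Sigma)
$$
is finite almost everywhere, and hence everywhere by monotonicity. Up to a constant, $\Phi$ is the same integral with $M+N$ in place of $M$. It is finite because $|\Sigma|^{-N/2}e^{-\varepsilon\operatorname{tr}\Sigma^{-1}}$ is bounded for every $\varepsilon>0$.

Let $\mathcal L$ be the set of all pairs $(\Phi,\Phi_0)$ with these properties, normalized by $\Phi(I)=0$, for which (5) has mass at most one. An average of two pairs corresponds to the geometric mean of the densities, which is at most their arithmetic mean. Thus $\mathcal L$ is convex, and the risk is affine on it where finite.

**Lemma 3.** *For each $c$, the pairs in $\mathcal L$ with $R_V(I,\kappa)\le c$ are uniformly Lipschitz on compact sets, and form a compact set under locally uniform convergence.*

**Proof:** See Appendix A. ∎

A *chain* is a family that is totally ordered by inclusion.

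**Theorem 1.** *Let $M\ge r$ and $N\ge1$. If $\mathcal A$ is a chain, then the right invariant prior for a basis adapted to $\mathcal A$ is simultaneously minimax. If $\mathcal A$ is not a chain, then $\Delta_{\rm Bayes}(\mathcal A)>0$.*

**Proof:** The first assertion follows from (2). By Lemma 1 and Proposition 1, it remains to consider
$$
\mathcal A=\{A,B,V\},\qquad A=V_{k+1},\qquad B=V_k+\mathbb Re_{k+2}.
$$
Write $i=k+1$ and $j=k+2$. Suppose that $\Delta_{\rm Bayes}(\mathcal A)=0$.

*Step 1: an invariant solution.* Let $\mathcal K\subset\mathcal L$ be the compact convex set of minimax pairs. By Lemma 3 and the proof of Lemma 1, a minimizing sequence of priors yields a relaxed solution with $\kappa^V\in\mathcal K$. Such solutions form a compact convex set when we average the pairs $(\Phi,\Phi_0)$ and the kernels $\kappa^A,\kappa^B$.

Take a fixed point of the group $G=\{g\in\mathcal T:g_{ij}=0\}$. This group contains $\mathcal T_A$ and $\mathcal T_B$, so Lemma 2(i) gives, for $\kappa=\kappa^V$,
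$$
\kappa_A\le\delta_R^A,\qquad\kappa_B\le\delta_R^B.\tag{6}
$$
By (1) and (5), we can write
$$
\frac{\kappa(y\mid x)}{\delta_R(y\mid x)}=e^{H(T')-H_0(T)},\qquad H(T)=\Phi(T^\top T)+\sum_l(M+N+r+1-2l)\log T_{ll}.\tag{7}
$$

An element $g\in\mathcal T$ replaces $H$ by $H_g(T)=H(Tg)-H(g)$. Since $H_g=H$ for $g\in G$, the restriction of $H$ to $G$ is a continuous homomorphism. It vanishes on elementary unipotent matrices, because each is conjugate to its square by a diagonal matrix.

Let $u_v=I+ve_ie_j^\top$. Every $T\in\mathcal T$ equals $u_vg$ with $g\in G$ and $v=v(T):=T_{ij}/T_{jj}$. Hence
$$
H(T)=\sum_l\gamma_l\log T_{ll}+\varphi(v(T))
$$
for constants $\gamma_l$ and a function $\varphi$. We also note that
$$
v(ST)=\frac{S_{ii}\,v(T)+S_{ij}}{S_{jj}},\qquad S,T\in\mathcal T.\tag{8}
$$
By Lemma 3, the functions $H_g$, $g\in\mathcal T$, are uniformly Lipschitz near $I$. Applying this to the translations and dilations in (8) gives
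$$
|\varphi(v)-\varphi(v')|\le C\,|\operatorname{arsinh}v-\operatorname{arsinh}v'|.\tag{9}
$$

*Step 2: averaging over the full triangular group.* The closed convex hull of the $\mathcal T$-orbit of $\kappa$ in $\mathcal K$ contains a fixed point of $\mathcal T$. Its kernel is $\delta_R$ by Lemma 2(i). Its function $H$ is a homomorphism $\sum_l\gamma'_l\log T_{ll}$, and by (7) the value at $U(z)$ does not depend on $z$. Taking $z$ with a single nonzero column shows that every $\gamma'_l$ is zero. Therefore
$$
0\in\overline{\operatorname{conv}}\,\{H_g:g\in\mathcal T\}.\tag{10}
$$
If $T$ is diagonal with $T_{ii}=T_{jj}$, then $H_g(T)=\sum_l\gamma_l\log T_{ll}$ for every $g$. This value must vanish by (10). Thus, for some $\gamma$,
$$
H(T)=\gamma\log(T_{ii}/T_{jj})+\varphi(v(T)).
$$

*Step 3: the two marginal constraints.* The density of $\kappa_A$ is lower semicontinuous in $(x,y_A)$ by Fatou's lemma. Hence the first inequality in (6) holds for the densities at every point.

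Take $x=I$, let the first $k$ columns of $y$ be zero, and let the $i$-th column be $(t,0,\dots,0)^\top$. Write $W=W_j$, with first entry $W^{(1)}$. By (3), under the conditional law of $\delta_R$,
$$
T'_{ii}=\sqrt{1+t^2},\qquad T'_{ij}=tW^{(1)},\qquad T'_{jj}=\sqrt{1+|W|^2}.
$$
Consequently, (6) gives
$$
(1+t^2)^{\gamma/2}\ \mathrm E\left[(1+|W|^2)^{-\gamma/2}\exp\varphi\Big(\frac{tW^{(1)}}{\sqrt{1+|W|^2}}\Big)\right]\le e^{H_0(I)} .
$$
On the event $|W|\le1$, the variable $W^{(1)}/\sqrt{1+|W|^2}$ has a density bounded below on some interval $[-c,c]$. It follows that
$$
\sup_{t\ge1}\ t^{\gamma-1}\int_{-ct}^{ct}e^{\varphi(v)}\,dv<\infty .
$$
In particular, $\gamma\le1$.

Exchanging $e_i$ and $e_j$ gives another solution fixed by $G$. By the exponents in (7), this exchange replaces $\gamma$ by $2-\gamma$. Hence $\gamma=1$ and $\int e^{\varphi}\,dv<\infty$.

The functions $h_\pm(s)=s+\varphi(\pm e^s)$ are Lipschitz by (9), and $e^{h_\pm}$ is integrable. Therefore
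$$
h_\pm(s)\to-\infty\qquad(s\to\infty).\tag{11}
$$

*Step 4: joint minimaxity.* Let $Z^\circ\sim\Lambda$ be independent of $(X,Y)$, and put $T''=U(Z^\circ)T$. Since $\kappa$ has mass at most one, Jensen's inequality gives $H_0(T)\ge\mathrm E[H(T'')\mid T]$. Minimaxity gives $\mathrm EH(T')\ge\mathrm EH_0(T)$. Thus
$$
\mathrm EH(T'')\le\mathrm EH(T')\qquad\text{for every }\theta.\tag{12}
$$
Both expectations are finite by (9).

Write $T'=Q'\theta$ and $T''=Q''\theta$. Define $\xi'=\log(Q'_{ii}/Q'_{jj})$ and $\beta'=Q'_{ij}/Q'_{jj}$, and define $\xi'',\beta''$ in the same way. Since $Q'=U(Z)Q$ and $Q''=U(Z^\circ)Q$, we have $\mathrm E\xi'=\mathrm E\xi''$. Moreover, $Z^\circ$ is independent of $Q$, and $Q'$ is a Bartlett matrix with $M+N$ degrees of freedom. Hence
$$
\operatorname{Var}\xi''\ge\operatorname{Var}\log(Q_{ii}/Q_{jj})>\operatorname{Var}\xi'.
$$
The variables $|\xi'|$, $|\xi''|$, $\log^+|\beta'|$ and $\log^+|\beta''|$ have exponential tails.

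Take $\theta=u_{\pm e^s}$ with $s\ge0$. Then $H(T')=\xi'+\varphi(\pm e^{s+\xi'}+\beta')$. Deleting $\beta'$ changes its expectation by $O(e^{-cs})$ for some $c>0$. Indeed, by (9), the change is $O(e^{-s/4})$ on the event $\{\xi'\ge-s/2,\ |\beta'|\le e^{s/4}\}$. The complement has exponentially small probability, and the change is always at most $C\log(2+|\beta'|)$. The same holds for $T''$. Thus (12) gives, for $h=h_\pm$,
$$
\mathrm Eh(s+\xi'')-\mathrm Eh(s+\xi')\le Ce^{-cs},\qquad s\ge0.\tag{13}
$$

Let $K(t)=\mathrm E(\xi''-t)_+-\mathrm E(\xi'-t)_+$. This function decays exponentially in both directions. Its second derivative is the difference of the two laws, and
$$
\int K=\tfrac12(\operatorname{Var}\xi''-\operatorname{Var}\xi')>0 .
$$
The function $\bar h(s)=\int h(s+t)K(t)\,dt\big/\int K$ is within a bounded distance of $h$, because $h$ is Lipschitz. By (13), $\bar h''(s)\le Ce^{-cs}$ for $s\ge0$. Hence $h$ is the sum of a concave function and a bounded function on $[0,\infty)$. The increments of a concave function are largest at the left endpoint, so (11) implies
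$$
\sup_{s\ge0}\{h_\pm(s+t)-h_\pm(s)\}\to-\infty\qquad(t\to\infty).\tag{14}
$$

*Step 5: contradiction.* By (14), we can fix $t$ such that $J(v)=t+\varphi(e^tv)-\varphi(v)$ is at most $-1$ for $|v|\ge1$. Let $C$ bound $|J|$ on $[-1,1]$. Let $d$ be the diagonal matrix with $d_{ii}=e^t$ and all other diagonal entries one. For every $g\in\mathcal T$,
$$
\sum_{l=1}^m\{H_g(du_{2l})-H_g(u_{2l})\}=\sum_{l=1}^mJ(v(g)+2l)\le C-(m-1),
$$
since at most one of the points $v(g)+2l$ lies in $(-1,1)$. For large $m$, this continuous linear functional is at most $-1$ on every $H_g$. This contradicts (10). ∎

## 6. Simultaneous minimaxity of predictive distributions

The exclusion of adjacent pairs in Theorem 1 depends on the form (5). In this section, we show that it fails for general predictive distributions, and we classify the families that become possible.

First, let $r=2$, $N=1$ and $M=n$, and let $\rho=x_{12}/\sqrt{x_{11}x_{22}}$. Draw $\tau$ from the exponential distribution with rate $n-1$, and put
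$$
t=\frac{7-\rho^2}{6}\,\tau,\qquad \rho^*=\frac{\rho}{\sqrt{\rho^2+e^{2t}(1-\rho^2)}}.\tag{15}
$$
Then draw standard normal variables $(G_1,G_2)$ with correlation $\rho^*$, and an independent $\chi_n$. We define $\delta_P(\cdot\mid x)$ as the law of
$$
\big(\sqrt{x_{11}}\,G_1,\ \sqrt{x_{22}}\,G_2\big)\big/\chi_n .
$$
This is a bivariate Student distribution whose correlation is randomly shrunk toward zero. It treats the two variables symmetrically. Each marginal is exactly the one-dimensional right invariant predictive distribution, and hence is minimax.

**Proposition 2.** *For all sufficiently large $n$ and every $\Sigma$,*
$$
D_V(\Sigma,\delta_P)\le-\frac{\mathrm E(1-\rho'^2)}{7n^2}<0,
$$
*where $\rho'$ is the correlation computed from $X+Y^\top Y$.*

**Proof:** See Appendix B. ∎

A third linear combination of the two variables cannot be added.

**Proposition 3.** *Let $r=2$ and $M=n$. If $n$ exceeds an absolute constant, then for every $N\ge1$ the family consisting of $V$ and three distinct lines has no relaxed solution.*

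**Proof:** See Appendix C. ∎

We call $\mathcal A$ a *paired chain* if some ordered basis can be cut into consecutive blocks of size one or two so that each member of $\mathcal A$ is spanned by an initial sequence of blocks, possibly empty, and at most one vector of the next block. This is an order of importance in which ties occur only in pairs.

**Theorem 2.** *There is an absolute constant $n_0$ such that the following holds for all $r$, $M\ge r+n_0$ and $N\ge1$. If $\mathcal A$ is a paired chain, then a simultaneously minimax predictive distribution exists. Otherwise, $\Delta(\mathcal A)>0$.*

**Proof:** Choose $n_0$ so that Propositions 2 and 3 hold for $n\ge n_0$.

*Sufficiency.* Let $N=1$. For each block $J$, preceded by $k$ variables, define $(\tilde x_J,\tilde y_J)$ by (4). For fixed $x$, the map $y\mapsto(\tilde y_J)_J$ is a triangular bijection. Under $\delta_R$, the $\tilde y_J$ are independent with laws $\tilde\delta_R(\cdot\mid\tilde x_J)$. Define $\delta$ by replacing this law, in each block of size two, by $\delta_P(\cdot\mid\tilde x_J)$ with $n=M-k$.

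Let $A\in\mathcal A$. If $A$ contains just one vector of a block of size two, the corresponding standardized prediction error has the same law under $\delta$ as under $\delta_R^A$. Hence $\delta_A$ depends only on $x_A$, and
$$
\frac{\delta_A(y_A\mid x)}{\delta_R^A(y_A\mid x)}=\prod_J\frac{\delta_P(\tilde y_J\mid\tilde x_J)}{\tilde\delta_R(\tilde y_J\mid\tilde x_J)},
$$
where $J$ runs over the blocks of size two contained in $A$. By Section 3 and Proposition 2, the logarithm of each factor has positive expectation. Thus $D_A(\Sigma,\delta)\le0$.

For $N>1$, predict the rows successively by this rule, updating $x$ and $M$ after each row. Each one-step marginal for $A$ depends only on $x_A$, so the marginal of the sequential rule is the product of the one-step marginals. The Bayesian density $\delta_R^A$ factorizes in the same way. The excess risk is therefore a sum of $N$ nonpositive terms.

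*Necessity.* Suppose that $\Delta(\mathcal A)=0$. By Lemma 1, every subfamily containing $V$ has a relaxed solution. By Proposition 1, any two incomparable members are adjacent.

Suppose that $A_1,A_2,A_3\in\mathcal A$ are distinct and have dimension $k+1$. Put $S=A_1\cap A_2$ and $S'=A_1+A_2$. We claim that, after a limit of changes of basis, the three subspaces are distinct and lie between a space of dimension $k$ and one of dimension $k+2$. This already holds if $S\subset A_3\subset S'$. There are two other cases.

- If $S\subset A_3\not\subset S'$, then $A_l=S+\mathbb Ra_l$ with $a_1,a_2,a_3$ independent modulo $S$. Replace $a_3$ by $a_1+a_2+\varepsilon a_3$ and let $\varepsilon\to0$.
- If $S\not\subset A_3$, then $A_3\cap A_1$ and $A_3\cap A_2$ are distinct hyperplanes of $A_3$, so $A_3\subset S'$. The $A_l$ are then the kernels of three independent linear forms $f_l$ on $S'$. Replace $f_3$ by $f_1+f_2+\varepsilon f_3$ and let $\varepsilon\to0$.

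By Lemma 1, we may therefore assume $V_k\subset A_l\subset V_{k+2}$. Take a relaxed solution fixed by $G_{k,k+2}$. Lemma 2(ii) turns it into a relaxed solution for three lines in a plane, with $n=M-k\ge n_0$. This contradicts Proposition 3.

Thus members of different dimensions are comparable, and each dimension has at most two members, which are adjacent. For such a pair $A,B$, all members of lower dimension lie in $A\cap B$, and all members of higher dimension contain $A+B$. Replacing every pair by its intersection and its sum therefore gives a chain. Choose a basis adapted to this chain, passing from $A\cap B$ to $A+B$ by one vector of $A$ and one of $B$. This basis shows that $\mathcal A$ is a paired chain. ∎

For three variables and large $M$, the two theorems give the following answers. Minimaxity for the joint distribution is required in every row.

| Groups of interest | Some prior works | Some predictive distribution works |
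|---|---|---|
| $\{1\},\{1,2\}$ | yes | yes |
| $\{1\},\{2\},\{1,2\}$ | no | yes |
| $\{1\},\{1,2\},\{1,3\}$ | no | yes |
| $\{1\},\{2,3\}$ | no | no |
| $\{1\},\{2\},\{3\}$ | no | no |
| $\{1,2\},\{1,3\},\{2,3\}$ | no | no |

Theorem 1 and Proposition 1 hold for every $M\ge r$. We do not know whether Theorem 2 remains true for $r\le M<r+n_0$.

## Appendix A. Compactness of predictive densities of ratio form

**Proof of Lemma 3:** A kernel has mass at most one, so $\mathrm E|\log(p/\kappa)|\le R_V(I,\kappa)+2$ at $\Sigma=I$. Hence the functions $\log\kappa(y\mid x)$ are bounded in $L^1_{\rm loc}(dx\,dy)$. By convexity and monotonicity, almost everywhere,
$$
\log\kappa(y\mid x)-\log\kappa(2y\mid x)\ge3\operatorname{tr}\{-\nabla\Phi(x+4y^\top y)\,y^\top y\}\ge0 .
$$
Integrate over $x+4y^\top y$ in a compact subset of the cone and over $y$ in a small ball centered at zero. The integral of $y^\top y$ over the ball is a positive multiple of $I$, and $-\nabla\Phi\succeq0$. Thus $\nabla\Phi$ is bounded in $L^1_{\rm loc}$.

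Convex functions that are bounded in $L^1$ on a ball are uniformly bounded and uniformly Lipschitz on smaller balls. By the Poincaré inequality and $\Phi(I)=0$, this applies to $\Phi$. It then applies to $\Phi_0$ by (5).

The Arzelà–Ascoli theorem gives relative compactness. The mass bound passes to limits by Fatou's lemma. The risk bound passes to limits because locally uniform convergence of the densities implies weak* convergence of the kernels. ∎

## Appendix B. Risk of the predictive distribution for a tied pair

**Proof of Proposition 2:** Constants below do not depend on $n$. Write $\rho=\cos\omega$, so that the second column of $T$ is $\sqrt{x_{22}}\,(\cos\omega,\sin\omega)^\top$. With $t$ as in (15), put
$$
\alpha=\sqrt{e^{-2t}\cos^2\omega+\sin^2\omega},\qquad
\beta=\frac{(1-e^{-2t})\sin\omega\cos\omega}{\alpha+e^{-t}},\qquad \zeta=\alpha z_2+\beta z_1 .
$$
Then $z_1\cos\omega+z_2\sin\omega=\rho^*z_1+\sqrt{1-\rho^{*2}}\,\zeta$. The density of $z=yT^{-1}$ under $\delta_P$ is therefore
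$$
f(z,\omega)=\mathrm E_\tau\, g(z,\omega,\tau),\qquad g=\frac{n\alpha}{2\pi}(1+z_1^2+\zeta^2)^{-n/2-1}.
$$
These formulas are smooth and $\pi$-periodic in $\omega\in\mathbb R$. At $\omega=0$, integration gives
$$
f(z,0)=\frac{n-1}{2\pi}(1+z_1^2)^{-1}(1+|z|^2)^{-n/2},
$$
which is the density of $\Lambda$.

Put $L(z,\omega)=\log\{f(z,\omega)/f(z,0)\}$, and let $\Theta(\omega,z)$ be the polar angle of $U(z)^{-1}(\cos\omega,\sin\omega)^\top$. Since $Z$ is independent of $T'$,
$$
-D_V(\Sigma,\delta_P)=\mathrm E\,\Gamma_n(\arccos\rho'),\qquad \Gamma_n(\omega):=\mathrm E_\Lambda L(Z,\Theta(\omega,Z)).\tag{16}
$$
The function $\Gamma_n$ is $\pi$-periodic and vanishes at zero. It is even, as is seen by changing the sign of $z_2$. We show that $n^2\Gamma_n$ converges in $C^2$. Because $\mathrm E_\Lambda e^{L(Z,\omega)}=1$,
$$
\Gamma_n(\omega)=\mathrm E_\Lambda\Big[L(Z,\Theta(\omega,Z))-L(Z,\omega)-\big\{e^{L(Z,\omega)}-1-L(Z,\omega)\big\}\Big].\tag{17}
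$$
Put $u=\sqrt n\,z$.

*The region $|u|>n^{1/8}$.* We have $e^{-t}\le\alpha\le1$, $|\beta|\le1$ and $|z_2|\le e^t(|\zeta|+|z_1|)$. For each fixed $j$, it follows that
$$
|\partial_\omega^jg|\le Cn^je^{C\tau}g,\qquad g\le n,\qquad f\ge c\,(1+3|z|^2)^{-n/2-1}.\tag{18}
$$
By Jensen's inequality, for large $n$,
$$
\frac{\mathrm E_\tau[e^{C\tau}g]}{f}\le\Big(\frac{\mathrm E_\tau[e^{n\tau/2}g]}{f}\Big)^{2C/n}\le\Big(\frac{3n}{f}\Big)^{2C/n}\le C'(1+|z|)^{C'} .
$$
Together with $L(z,0)=0$, this bounds $L$ and its first two $\omega$-derivatives by $Cn^2(1+|z|)^C$. The $\omega$-derivatives of $\Theta$ are polynomially bounded in $z$.

Under $f(\cdot,\omega)$, each fixed moment of $u$ is bounded uniformly in $\omega$ for large $n$. By Markov's inequality, this region contributes $o(n^{-2})$ to (17) and to its first two derivatives.

*The region $|u|\le n^{1/8}$.* Write $O_*(n^{-j})$ for a term whose $\omega$-derivatives of each fixed order, including order zero, are bounded by $n^{-j}$ times a polynomial in $|u|$.

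The function $g_0=g(z,\omega,0)$ does not depend on $\omega$, and $g_0\ge(n/2\pi)e^{-|u|^2}$. By (18), the range $\tau>1$ makes an exponentially small contribution to $f/g_0$ and its derivatives.

For $\tau\le1$, the derivatives of $\log(g/g_0)$ in $(\omega,\tau)$ of each fixed order are $O(1+|u|^2)$. In particular, $|\log(g/g_0)|\le n\tau/2$ for large $n$. Let $a=\rho(7-\rho^2)/6$. At $\tau=0$, we have $\partial_\tau\alpha=-a\cos\omega$ and $\partial_\tau\beta=a\sin\omega$. Taylor's formula in $\tau$ gives
$$
\frac f{g_0}=1+\frac an\big\{(u_2^2-1)\cos\omega-u_1u_2\sin\omega\big\}+O_*(n^{-2}),
$$
and $f/g_0\to1$ uniformly in this region. Hence $L=\ell/n+O_*(n^{-2})$, where
$$
\ell=(a\cos\omega-1)(u_2^2-1)-a\,u_1u_2\sin\omega .
$$
Also,
$$
U(z)=I+\frac1n\begin{pmatrix}u_1^2/2&u_1u_2\\0&u_2^2/2\end{pmatrix}+O_*(n^{-2}).
$$
Therefore $\Theta=\omega+q/n+O_*(n^{-2})$, where
$$
q=\tfrac12(u_1^2-u_2^2)\sin\omega\cos\omega+u_1u_2\sin^2\omega .
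$$
The integrand in (17) is thus $n^{-2}(q\,\partial_\omega\ell-\ell^2/2)+O_*(n^{-3})$.

*The limit.* Under $\Lambda$, the vector $u$ converges to $N_2(0,I)$ with all moments. Hence $n^2\Gamma_n\to\Gamma$ in $C^2$, where
$$
\begin{aligned}
\Gamma&=(1-\rho^2)\frac{da}{d\rho}-(1-a\rho)^2-\frac12a^2(1-\rho^2)\\
&=(1-\rho^2)\Big\{\frac16+\frac{\rho^2(1-\rho^2)(11-\rho^2)}{72}\Big\}\ \ge\ \frac{\sin^2\omega}{6}.
\end{aligned}
$$
The difference $n^2\Gamma_n-\Gamma$ and its first derivative vanish at the multiples of $\pi$. Convergence in $C^2$ therefore gives $|n^2\Gamma_n-\Gamma|\le o(1)\sin^2\omega$, uniformly in $\omega$. For large $n$, we obtain $\Gamma_n(\omega)\ge\sin^2\omega/(7n^2)$ for every $\omega$, and (16) completes the proof. ∎

## Appendix C. Three lines in a plane

Put $\eta^2=N/\{n(n+N)\}$, so that $\eta^2\le1/n$. Constants below do not depend on $n$ or $N$. For $r=2$, use the coordinates
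$$
\theta=\begin{pmatrix}e^{s_1}&e^{s_1}b\\0&e^{s_2}\end{pmatrix}.
$$
For $L>0$, let $\pi_L$ make $s_1,s_2,b$ independent centered normal variables with variances $L$, $L$ and $Le^{4L}$. For $r=1$, keep only $s_1$.

**Lemma 4.** *For $r\le2$ and $n$ larger than an absolute constant, the Bayes risk of $\pi_L$ is at least $R_r^*-C\eta^2/L$, where $C$ is absolute.*

**Proof:** We treat $r=2$. The case $r=1$ follows by omitting $s_2$ and $b$. The measure $ds_1\,ds_2\,db$ is $\pi_R$, and it is invariant under $\theta\mapsto g\theta$. If $g$ has coordinates $(t_1,t_2,w)$, then $g\theta$ has coordinates $(s_1+t_1,\ s_2+t_2,\ b+we^{s_2-s_1})$. Thus, for $\theta\sim\pi_L$,
$$
\mathrm{KL}\big(\operatorname{law}(g\theta)\,\big\|\,\operatorname{law}(\theta)\big)=\frac{t_1^2+t_2^2+w^2}{2L}.\tag{19}
$$

Let $f=d\pi_L/d\pi_R$, and let $T_j=Q_j\theta$ be the Cholesky factor after $j$ observations. Its marginal density with respect to $\pi_R$ is $m_j(T)=\mathrm Ef(Q_j^{-1}T)$. This is also the posterior mean of $f$ under $\pi_R$. Hence $\delta_{\pi_L}/\delta_R=m_{n+N}(T_{n+N})/m_n(T_n)$, and $R_r^*$ minus the Bayes risk equals
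$$
\sum_{j=n}^{n+N-1}\mathrm E\log\frac{m_{j+1}(T_{j+1})}{m_j(T_j)} .
$$

Let $Z$ be the pivot of the single observation $j+1$. It is independent of $T_{j+1}$, and $T_j=U(Z)^{-1}T_{j+1}$. The $j$-th term is therefore the average over $Z=z$ of
$$
\mathrm{KL}\big(\operatorname{law}(U(z)^{-1}Q_{j+1}\theta)\,\big\|\,\operatorname{law}(Q_j\theta)\big).
$$
Realize $Q_{j+1}=U(Z')Q_j$ in a copy of the model independent of $Z$. By joint convexity of the divergence, the term is at most the expectation of (19) at
$$
g=Q_j^{-1}U(Z)^{-1}U(Z')Q_j .
$$

The coordinates of $g$ are bounded by $|Z|^2+|Z'|^2$ times a fixed polynomial in $|Z|$, $|Z'|$ and the condition number of $Q_j$. Each fixed moment of $\sqrt j\,Z$ and of that condition number is bounded for large $j$. Thus the term is at most $C/(Lj^2)$. Finally, $\sum_{j=n}^{n+N-1}j^{-2}\le2\eta^2$. ∎

**Proof of Proposition 3:** We may take the lines to be spanned by $\ell_1=e_1$, $\ell_2=e_2$ and $\ell_3=e_1+e_2$. Suppose that a relaxed solution exists, and write $\kappa=\kappa^V$.

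We first show that the kernel $\lambda$ for each line is the right invariant predictive distribution. This is a variant of the one-dimensional admissibility theorem of [13]. After a change of basis, it suffices to consider $e_1$. Let $\Sigma=\operatorname{diag}(e^{2s_1},1)$ with $s_1\sim N(0,L)$. The second column of $T$ is then independent noise. Minimaxity and Lemma 4 for $r=1$ give
$$
\mathrm E\,\mathrm{KL}\big(\delta_{\pi_L}(\cdot\mid X_{11})\,\big\|\,\lambda(\cdot\mid X)\big)\le C\eta^2/L .
$$
As $L\to\infty$, the marginal density of $\log T_{11}$ multiplied by $\sqrt{2\pi L}$ tends to one, and $\delta_{\pi_L}\to\delta_R^{\ell_1}$. Multiply the inequality by $\sqrt{2\pi L}$. Fatou's lemma and lower semicontinuity yield $\lambda=\delta_R^{\ell_1}$. Consequently,
$$
\kappa_{\ell_i}\le\delta_R^{\ell_i},\qquad i=1,2,3.\tag{20}
$$

Put $m=1+N/(n-2)$, and define
$$
F=\frac{1+|Z_2|^2}{m},\qquad F_i=\frac1m\Big(1+\frac{|Y\ell_i|^2}{\ell_i^\top X\ell_i}\Big).
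$$
We have $Z_2=Yc$, where $c=T^{-1}e_2$ satisfies $c^\top Xc=1$. The matrices $\ell_i\ell_i^\top$ span the symmetric $2\times2$ matrices. Expanding $cc^\top$ in this basis gives
$$
F=\sum_i\alpha_iF_i,\qquad\sum_i\alpha_i=1,\qquad|\alpha_i|\le C\operatorname{cond}(X),
$$
where the $\alpha_i$ depend only on $X$ and $\operatorname{cond}$ is the condition number.

Under $\delta_R^{\ell_i}$, the variable $F_i$ has the law of $(1+S)/m$, where $S=\chi^2_N/\chi^2_n$ is a ratio of independent variables. Its mean is one, and
$$
\|F_i-1\|_{L^4}\le\frac Cm\Big(\frac{\sqrt N}{n}+\frac N{n^{3/2}}\Big)\le C\eta .
$$
Let $\varepsilon=\varepsilon(x)$ be the mass missing from $\kappa(\cdot\mid x)$. By (20), the difference $\delta_R^{\ell_i}-\kappa_{\ell_i}$ is a nonnegative measure of mass $\varepsilon$, bounded by $\delta_R^{\ell_i}$. Hölder's inequality gives $|\int(F_i-1)\,d\kappa|\le C\eta\,\varepsilon^{3/4}$. Therefore
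$$
\int F\,d\kappa-1\le-\varepsilon+C\operatorname{cond}(x)\,\eta\,\varepsilon^{3/4}\le C\operatorname{cond}(x)^4\eta^4 .
$$

Now use the prior $\pi_L$ for $r=2$. Under this prior, $\mathrm E\operatorname{cond}(X)^4\le C_L$ for large $n$. The inequality $\log t\le t-1$ gives
$$
\mathrm{KL}(\delta_{\pi_L}\|\kappa)\ge\int\log F\,d\delta_{\pi_L}+1-\int F\,d\kappa .
$$
Since $F$ is a function of the pivot, averaging over $X$ and applying Lemma 4 yields
$$
\int D_V(\Sigma,\kappa)\,\pi_L(d\Sigma)\ \ge\ \mathrm E_\Lambda\log F-\frac{C\eta^2}{L}-C_L\eta^4.\tag{21}
$$

It remains to bound $\mathrm E_\Lambda\log F$. The column $Z_2$ is distributed as a standard normal vector multiplied by the independent factor $|Q^{-1}e_2|$, and
$$
|Q^{-1}e_2|^{-2}=\frac{Q_{22}^2\,Q_{11}^2}{Q_{11}^2+Q_{12}^2}.
$$
Comparing Mellin transforms shows that this has the law of $e^{-2\tau}\chi_n^2$, where $\tau$ is an independent exponential variable with rate $n-1$. Thus $|Z_2|^2$ has the law of $e^{2\tau}S$. By convexity,
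$$
\log(1+e^{2\tau}S)\ge\log(1+S)+\frac{2\tau S}{1+S}.
$$
With $\psi$ the digamma function, $\mathrm E\log(1+S)=\psi((n+N)/2)-\psi(n/2)$. Hence
$$
\mathrm E_\Lambda\log F\ge\frac{2N}{(n-1)(n+N)}+\int_{n/2}^{(n+N)/2}\Big(\psi'(t)-\frac1{t-1}\Big)dt\ \ge\ \eta^2\Big(1-\frac Cn\Big),
$$
because the integrand is $-1/(2t^2)+O(t^{-3})$.

The right side of (21) is therefore at least $\eta^2\{1-C/L-(C+C_L)/n\}$. Fix $L$ with $C/L\le1/2$. For $n$ larger than an absolute constant, this bound is positive for every $N$. This contradicts the minimaxity of $\kappa$. ∎
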